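# Interpolant Existence Is Undecidable in Agent-Knowledge Logic with One Nominal of Each Sort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent-knowledge logic, introduced by Nishimura (2024), is a decidable two-dimensional hybrid logic with nominals for agents and nominals for worlds. We show that its decidability does not extend to interpolation: no algorithm tells whether a valid implication has a Craig interpolant. One nominal of each sort suffices, with a fixed antecedent and no propositional variables. The result holds over all models, and also when knowledge is given by equivalence relations and friendship is symmetric and irreflexive. Over all models, it follows that interpolants have no computable size bound, and we show that both sorts of nominals are needed. With one sort, interpolant existence is coNEXPTIME-complete. Without nominals, every valid implication has an interpolant.

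## 1 Introduction

The Facebook logic of Seligman, Liu and Girard [17] evaluates a formula at a pair consisting of an agent and a world. It has one modality for friendship, another for knowledge, and nominals that name agents. Nishimura's *agent-knowledge logic* [16] changes this setting in two ways. Each propositional variable depends on a single coordinate, as in the logic of the hide and seek game [15], and there is a second sort of nominals that name worlds. The resulting logic contains epistemic logic and is decidable.

An inference that mentions names can often be explained without them. Suppose that I have no friend other than Bob, and that Bob knows it is raining. Then, if Carol is my friend, she knows it is raining:
$$
(\Box_A b\land @_b\Box_K p_K)\to(\Diamond_A c\to @_c\Box_K p_K).
$$
The reason is that all my friends know it is raining. The formula $\Box_A\Box_Kp_K$ follows from the antecedent, implies the consequent, and uses only their common symbols. Such a formula is a *Craig interpolant*.

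In hybrid logic, a valid implication need not have an interpolant [2]. However, Artale et al. [3] proved that the existence of one is decidable. The problem is coNEXPTIME-complete for multimodal logic with nominals, and 2EXPTIME-complete when the universal modality is added. Jung, Kołodziejski and Wolter [11] recently obtained tight doubly and triply exponential bounds on the size of interpolants in these two logics. They also proved undecidability for the different problem of *uniform* interpolant existence. Craig interpolant existence remains decidable for the constant-free guarded and two-variable fragments [12] and for the two-dimensional logic $\mathsf{S5}_{\mathcal{ALC}^u}$ [13]. It is undecidable for two-variable logic with two equivalence relations [18]. See [14] for a survey.

One might expect agent-knowledge logic to be on the decidable side. It has no universal modality and no counting, and its two dimensions are not required to commute. The modal logic of its frames is just the fusion $\mathbf K\otimes\mathbf K$ [4], which is proposed in [16] as a guide to its complexity. We determine exactly how many nominals this analogy survives. Over the class of all models, the answer is as follows.

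| Nominals allowed in the implication | Interpolant existence |
|---|---|
| none | equivalent to validity |
| one or more, all of the same sort | coNEXPTIME-complete |
| at least one of each sort | undecidable ($\Sigma^0_1$-complete) |

Thus the step that destroys decidability is the addition of world nominals to agent nominals. For the last line, we need only valid implications without propositional variables whose antecedent is
$$
\kappa:=k\land\Box_A\Box_K k ,
$$
that is, "the world is $k$, and all my friends know this." Undecidability also holds under the frame conditions of Facebook logic.

Section 2 fixes the definitions. Section 3 proves undecidability and draws some consequences. Section 4 proves the first two lines of the table, and Section 5 discusses what remains to be done.

## 2 Preliminary

### 2.1 Agent-Knowledge Logic

We follow [16], taking $\top$ as a primitive, as is usual in the study of interpolation.

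**Definition 2.1.** Let $\mathbf{Prop}_A$, $\mathbf{Prop}_K$, $\mathbf{Nom}_A$ and $\mathbf{Nom}_K$ be disjoint countably infinite sets. Formulas are given by
$$
\varphi::=\top\mid p_A\mid p_K\mid a\mid k\mid\neg\varphi\mid\varphi\land\varphi\mid\Box_A\varphi\mid\Box_K\varphi\mid @_a\varphi\mid @_k\varphi ,
$$
where $p_A,p_K,a,k$ range over the four sets in this order. We call $a$ an *agent nominal* and $k$ a *world nominal*.

The *signature* $\mathrm{sig}(\varphi)$ is the set of propositional variables and nominals in $\varphi$, including subscripts of $@$. A formula is a *$\sigma$-formula* if its signature is contained in $\sigma$, and it is *constant* if its signature is empty. The *modal depth* $\mathrm{md}(\varphi)$ counts nested boxes and ignores $@$.

**Definition 2.2.** An *AK model* is a tuple $(W_A,W_K,(R_y)_{y\in W_K},(S_x)_{x\in W_A},V)$, where

- $W_A$ and $W_K$ are non-empty sets of *agents* and *worlds*;
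- $R_y\subseteq W_A\times W_A$ and $S_x\subseteq W_K\times W_K$;
- $V(p_A)\subseteq W_A$, $V(p_K)\subseteq W_K$, $V(a)=\{a^V\}\subseteq W_A$ and $V(k)=\{k^V\}\subseteq W_K$.

The model is *social* if every $S_x$ is an equivalence relation and every $R_y$ is symmetric and irreflexive. These are the frame conditions of [17].

It is convenient to evaluate formulas in more general structures.

**Definition 2.3.** Let $\Sigma$ be a set of variables and nominals. A *$\Sigma$-structure* consists of a set of points, binary relations $\to_A$ and $\to_K$, a label $\ell(u)\subseteq\Sigma$ for each point $u$, and a function $u\mapsto u[\nu]$ on points for each nominal $\nu\in\Sigma$. A variable or nominal is true at $u$ if it belongs to $\ell(u)$. The Boolean cases are as usual, and for $*\in\{A,K\}$,
$$
\begin{aligned}
u\models\Box_*\varphi&\iff v\models\varphi\text{ for all }v\text{ with }u\to_*v,\\
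u\models @_\nu\varphi&\iff u[\nu]\models\varphi .
\end{aligned}
$$

An AK model is a $\Sigma$-structure on $W_A\times W_K$ in the following way:
$$
\begin{aligned}
(x,y)\to_A(x',y)&\text{ when }xR_yx', &\qquad (x,y)[a]&=(a^V,y),\\
(x,y)\to_K(x,y')&\text{ when }yS_xy', &\qquad (x,y)[k]&=(x,k^V).
\end{aligned}
$$
The label of $(x,y)$ consists of the symbols of $\Sigma$ that $V$ makes true of the agent $x$ or of the world $y$. This gives the semantics of [16]. We call each set $W_A\times\{y\}$ a *row*. Unless a class of models is specified, *valid* means true at all points of all AK models.

Validity is decidable [16, Corollary 5.15]. An independent argument is that the standard translation, with ternary predicates for $R$ and $S$, lies in the guarded fragment with constants, which is decidable [8, 10]. We rely on this argument because the tableau calculus of [16], as printed, does not close on the unsatisfiable formula $p_A\land\Diamond_Kb\land @_b\neg p_A$, where $b\in\mathbf{Nom}_A$.

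### 2.2 Interpolants and Bisimulations

**Definition 2.4.** Let $\mathcal C$ be a class of AK models and $\sigma=\mathrm{sig}(\varphi)\cap\mathrm{sig}(\psi)$. An *interpolant for $\varphi\to\psi$ over $\mathcal C$* is a $\sigma$-formula $\chi$ such that $\varphi\to\chi$ and $\chi\to\psi$ are valid over $\mathcal C$. We omit $\mathcal C$ when it is the class of all AK models.

For $m,n\in\mathbb N\cup\{\omega\}$, the problem $\mathrm{IEP}(m,n)$ asks whether a given implication with at most $m$ agent nominals and at most $n$ world nominals has an interpolant.

**Definition 2.5.** Let $\sigma\subseteq\Sigma$. A relation $Z$ between the points of two $\Sigma$-structures is a *$\sigma$-bisimulation* if $uZu'$ implies the following:

1. $\ell(u)\cap\sigma=\ell(u')\cap\sigma$;
2. for $*\in\{A,K\}$, every $\to_*$-successor of $u$ is related by $Z$ to a $\to_*$-successor of $u'$, and conversely;
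3. $u[\nu]\,Z\,u'[\nu]$ for every nominal $\nu\in\sigma$.

By induction on formulas, $\sigma$-bisimilar points satisfy the same $\sigma$-formulas. A *witness* for $\varphi\to\psi$ consists of two AK models and points $u_1\models\varphi$ and $u_2\models\neg\psi$ in them that are bisimilar for the common signature of $\varphi$ and $\psi$. The next criterion is standard [3, 14].

**Lemma 2.6.**

1. If $\varphi\to\psi$ has a witness with both models in $\mathcal C$, then it has no interpolant over $\mathcal C$.
2. If $\varphi\to\psi$ has no interpolant over all AK models, then it has a witness.

*Proof.* For (1), an interpolant would be true at $u_1$ and false at $u_2$.

For (2), regard AK models as two-sorted first-order structures, and let $\sigma$ be the common signature. Let $\Gamma$ be the set of $\sigma$-formulas implied by $\varphi$. By compactness, some point $u_2$ satisfies $\Gamma\cup\{\neg\psi\}$. Let $\Delta$ be the set of $\sigma$-formulas true at $u_2$. Some point $u_1$ satisfies $\Delta\cup\{\varphi\}$, since otherwise $\Gamma$ would contain the negation of a finite conjunction from $\Delta$.

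Pass to $\omega$-saturated elementary extensions of the two models. Then agreement on all $\sigma$-formulas is a $\sigma$-bisimulation. Conditions 1 and 3 are immediate. For condition 2, suppose that $u$ and $u'$ agree and $u\to_*v$. Each finite set of $\sigma$-formulas true at $v$ holds at some $\to_*$-successor of $u'$. By saturation, a single successor satisfies them all. The converse is symmetric. ∎

### 2.3 Tiling Problems

A *tile system* $T$ consists of tiles $1,\dots,n$ and two binary relations $C_1,C_2$ on them. Put $e_1=(1,0)$ and $e_2=(0,1)$. A *tiling* of $\mathbb N^2$, or of a torus, is an assignment $\tau$ of tiles to positions such that $(\tau(d),\tau(d+e_i))\in C_i$ for every position $d$ and $i=1,2$. We use two known facts.

- Deciding whether $T$ tiles $\mathbb N^2$ is $\Pi^0_1$-complete [5, 7].
- Given $T$ and tiles $t_0,\dots,t_{l-1}$, deciding whether there is a tiling of $(\mathbb Z/2^l\mathbb Z)^2$ with $\tau(j,0)=t_j$ for all $j<l$ is NEXPTIME-complete [7, Section 6.1].

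Call $T$ *oriented* if $C_1$, $C_2$, $C_1^{-1}$ and $C_2^{-1}$ are pairwise disjoint. The first fact remains true for oriented systems. Indeed, we can replace tiles by pairs $(t,e)$ with $e\in(\mathbb Z/3\mathbb Z)^2$, and let the $i$-th relation connect $(t,e)$ to $(t',e+e_i)$ whenever $(t,t')\in C_i$.

## 3 Encoding Tilings with Two Nominals

Fix an agent nominal $a$ and a world nominal $k$, and recall that $\kappa=k\land\Box_A\Box_Kk$. This section proves the following theorem.

**Theorem 3.1.** From an oriented tile system $T$ one can compute a formula $\varphi_T$ with $\mathrm{sig}(\varphi_T)=\{a\}$ such that $\kappa\to\neg\varphi_T$ is valid and, for every class $\mathcal C$ of AK models containing all social models,
$$
\kappa\to\neg\varphi_T\text{ has an interpolant over }\mathcal C\iff T\text{ does not tile }\mathbb N^2 .
$$
Hence interpolant existence over every such $\mathcal C$ is undecidable, and $\mathrm{IEP}(m,n)$ is $\Sigma^0_1$-complete whenever $m,n\ge1$.

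The idea is as follows. Under $\kappa$, a $K$-step taken by one of my friends stays at the same point. In a bisimilar model, that step may lead to another world. The network there looks the same to the friend, but the agent named $a$ may occupy a different position in it. Therefore $\Diamond_K$ acts as an existential quantifier over the position of $a$, and a single nominal can be used afresh at every cell of a grid. To reach all cells in one step, we use the spy-point technique of Blackburn and Seligman [6].

### 3.1 The Formulas

Since we have no propositional variables, we describe tiles by constant formulas.

**Definition 3.2.** For $j\geq 0$ and $1\le t\le n$, let
$$
\begin{aligned}
\mathsf{mark}&=\Diamond_K\Box_A\bot, &\quad \mathsf{spy}&=\neg\mathsf{mark}\land\Box_A\neg\mathsf{mark},\\
\lambda_0&=\neg\mathsf{mark}\land\Box_A\mathsf{mark}, &\quad \lambda_{j+1}&=\mathsf{mark}\land\Diamond_A\lambda_j,\\
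\mathsf{tile}_t&=\neg\mathsf{mark}\land\Diamond_A\lambda_t\land\bigwedge_{1\le j<t}\neg\Diamond_A\lambda_j, &\quad \mathsf{cell}&=\bigvee_{t=1}^n\mathsf{tile}_t .
\end{aligned}
$$
For $i=1,2$, let
$$
\langle i\rangle\chi=\bigvee_{(t,t')\in C_i}\bigl(\mathsf{tile}_t\land\Diamond_A(\mathsf{tile}_{t'}\land\chi)\bigr),\qquad [i]\chi=\neg\langle i\rangle\neg\chi .
$$

In every structure, the formulas $\mathsf{tile}_t$ exclude one another. Also, $\mathsf{cell}$ excludes $\mathsf{spy}$, because it implies $\Diamond_A\mathsf{mark}$.

Write $u\to_iv$ if $u\to_Av$, $u\models\mathsf{tile}_t$ and $v\models\mathsf{tile}_{t'}$ for some $(t,t')\in C_i$. Then $\langle i\rangle$ is the diamond of $\to_i$. Since the formulas $\mathsf{tile}_t$ are constant, every $\emptyset$-bisimulation satisfies condition 2 of Definition 2.5 for $\to_1$ and $\to_2$ as well.

**Definition 3.3.** Let
$$
\alpha_i=\langle i\rangle a\land\Diamond_A(\mathsf{spy}\land\Diamond_Aa)\quad(i=1,2),\qquad \beta=[1][2]a\land[2][1]a,
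$$
and
$$
\begin{aligned}
\varphi_T={}&a\land\mathsf{spy}\land\Diamond_A\mathsf{cell}\land\Box_A\Box_A(\mathsf{spy}\to a)\\
&\land\Box_A\bigl(\mathsf{cell}\to(\Diamond_K\alpha_1\land\Diamond_K\alpha_2\land\Diamond_K\beta)\bigr).
\end{aligned}
$$

**Lemma 3.4.** The implication $\kappa\to\neg\varphi_T$ is valid.

*Proof.* Suppose $r\models\kappa\land\varphi_T$. Then $r=(a^V,k^V)$, and $r$ has a $\to_A$-successor $u=(x,k^V)$ satisfying $\mathsf{cell}$ and hence $\Diamond_K\alpha_1$. Since $u\models\Box_Kk$, its only possible $\to_K$-successor is $u$ itself. So $u\models\langle1\rangle a$, which means that $u\to_1r$. Thus $r$ satisfies both $\mathsf{cell}$ and $\mathsf{spy}$, a contradiction. ∎

### 3.2 From Witnesses to Tilings

**Lemma 3.5.** If $\kappa\to\neg\varphi_T$ has a witness, then $T$ tiles $\mathbb N^2$.

*Proof.* Let $r\models\varphi_T$ and $r'\models\kappa$ be $\emptyset$-bisimilar points of two AK models. Let $\sim$ be the largest $\emptyset$-bisimulation on the disjoint union of their $\{a,k\}$-structures. It is an equivalence relation. For $\sim$-classes $g$ and $g'$, write $g\to_ig'$ if some point of $g$ has a $\to_i$-successor in $g'$. In that case every point of $g$ has one.

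Let $F$ be the set of classes of the $\to_A$-successors of $r$ that satisfy $\mathsf{cell}$. This set is non-empty. We argue in three steps.

(i) *If $r\to_Au\to_Kv$, then $u\sim v$.*

There is a path $r'\to_Au'\to_Kv'$ with $u'\sim u$ and $v'\sim v$. The points $u'$ and $v'$ have the same agent. By $\kappa$, both have the world named $k$. Hence $u'=v'$, and so $u\sim v$.

It follows from (i) and the last conjunct of $\varphi_T$ that each $g\in F$ contains a point satisfying $\alpha_1$, a point satisfying $\alpha_2$, and a point satisfying $\beta$.

(ii) *For every $g\in F$ and $i=1,2$, there is $h_i(g)\in F$ with $g\to_ih_i(g)$.*

Take $u\in g$ with $r\to_Au$, and $v\in g$ with $v\models\alpha_i$. Then $v\to_iv[a]$, and there is a point $s\models\mathsf{spy}$ with $v\to_As\to_Av[a]$. Since $u\sim v$, there is $s'\sim s$ with $u\to_As'$. The point $s'$ satisfies $\mathsf{spy}$, so it satisfies $a$ by the fourth conjunct of $\varphi_T$. It lies in the row of $r$, and therefore $s'=r$.

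We have shown that $r\sim s$. Hence $r$ has a $\to_A$-successor in the class of $v[a]$. Since $v[a]\models\mathsf{cell}$, this class belongs to $F$, and we take it as $h_i(g)$.

(iii) *For every $g\in F$, we have $h_2(h_1(g))=h_1(h_2(g))$.*

Take $v\in g$ with $v\models\beta$. As $g\to_1h_1(g)\to_2h_2(h_1(g))$, there is a path $v\to_1v_1\to_2v_2$ with $v_2\in h_2(h_1(g))$. This path stays in one row and $v_2\models a$, so $v_2=v[a]$. In the same way, $v[a]\in h_1(h_2(g))$. The two classes meet, so they are equal.

Now fix $g_0\in F$. Let $\tau(p,q)$ be the unique $t$ such that $\mathsf{tile}_t$ holds on the class $h_1^ph_2^q(g_0)$. By (iii), adding $e_i$ to the position applies $h_i$ to this class. By (ii), $\tau$ is a tiling. ∎

### 3.3 From Tilings to Witnesses

**Lemma 3.6.** If an oriented system $T$ tiles $\mathbb N^2$, then $\kappa\to\neg\varphi_T$ has a witness in which both models are social.

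*Proof.* Let $\tau$ be a tiling. We first define an undirected graph $G$. Its vertices are the positions $d\in\mathbb N^2$, two further vertices $o$ and $z$, and vertices $w_{t,j}$ for $1\le t\le n$ and $0\le j\le t$. Its edges join

- $d$ and $d+e_i$, for every position $d$ and $i=1,2$;
- $o$ and every position;
- $w_{t,j}$ and $w_{t,j+1}$, for $j<t$;
- $d$ and $w_{t,t}$, where $t=\tau(d)$.

The only isolated vertex is $z$. Put $D=\{z\}\cup\{w_{t,j}:j\ge1\}$. We make $G$ an $\emptyset$-structure by taking $\to_A$ to be adjacency, and $\to_K$ to be the equivalence relation whose classes are $D$ and singletons.

In $G$, the formula $\mathsf{mark}$ holds exactly on $D$. Consequently $\mathsf{spy}$ holds exactly at $o$, and $\lambda_0$ exactly at the vertices $w_{t,0}$. The formula $\lambda_j$ asserts that there is a walk of length $j$ to some $w_{t,0}$ whose vertices, except the last, lie in $D$. So the least $j$ with $w_{t,t}\models\lambda_j$ is $t$. It follows that a position $d$ satisfies $\mathsf{tile}_t$ if and only if $t=\tau(d)$. The two neighbours of $d$ that are not positions do not satisfy $\mathsf{cell}$. Since $T$ is oriented,
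$$
\text{the only }\to_i\text{-successor of a position }d\text{ is }d+e_i. \tag{1}
$$

Next we define AK models $\mathcal M$ and $\mathcal N$. In both, the agents are the vertices of $G$, the worlds are the permutations of these vertices, and
$$
xR_yx'\iff y(x)\text{ and }y(x')\text{ are adjacent in }G.
$$
They differ in the knowledge relations:
$$
\begin{aligned}
\text{in }\mathcal M:&\quad yS_xy'\iff y(x)=y'(x)\ \text{ or }\ y(x),y'(x)\in D,\\
\text{in }\mathcal N:&\quad yS_xy'\iff y=y'\ \text{ or }\ y(x),y'(x)\in D .
\end{aligned}
$$
Let $a^V=o$ in $\mathcal M$, and let $k^V=\mathrm{id}$ in $\mathcal N$. The rest of the valuations is arbitrary. Both models are social.

For either model, the map $f(x,y)=y(x)$ is an $\emptyset$-bisimulation onto $G$. For $\to_A$, this holds because $f$ maps every row isomorphically onto the graph $G$. Clearly $f$ preserves $\to_K$. Conversely, suppose $y(x)\to_Kw$ in $G$. If $w=y(x)$, take $y'=y$. Otherwise $y(x),w\in D$, and we take any permutation $y'$ with $y'(x)=w$. In both cases $yS_xy'$ and $f(x,y')=w$. In particular, the points $(o,\mathrm{id})$ of $\mathcal M$ and $\mathcal N$ are $\emptyset$-bisimilar.

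In $\mathcal N$, the $\to_A$-successors of $(o,\mathrm{id})$ are the points $(d,\mathrm{id})$ with $d\in\mathbb N^2$. Since $d\notin D$, each is its own only $\to_K$-successor. Hence $\mathcal N,(o,\mathrm{id})\models\kappa$.

In $\mathcal M$, the first four conjuncts of $\varphi_T$ hold at $(o,\mathrm{id})$, since $f$ preserves constant formulas. For the last conjunct, consider a point $(d,\mathrm{id})$ with $d\in\mathbb N^2$. Let $d'\neq d$ be a position, and let $y$ be the transposition of $o$ and $d'$. Then $y(d)=d$, so $(d,\mathrm{id})\to_K(d,y)$. On the row of $y$, the isomorphism $f$ sends $(d,y)$ to $d$, and it sends the point $(o,y)$, where $a$ holds, to $d'$.

For $d'=d+e_i$, statement (1) and the path from $d$ through $o$ to $d'$ give $(d,y)\models\alpha_i$. For $d'=d+e_1+e_2$, statement (1) gives $(d,y)\models\beta$. Hence $\mathcal M,(o,\mathrm{id})\models\varphi_T$. ∎

*Proof of Theorem 3.1.* The implication is valid by Lemma 3.4. If $T$ does not tile $\mathbb N^2$, then Lemmas 3.5 and 2.6(2) give an interpolant over all AK models, which is also one over $\mathcal C$. If $T$ tiles $\mathbb N^2$, then Lemmas 3.6 and 2.6(1) show that there is none over $\mathcal C$. This proves $\Sigma^0_1$-hardness. Finally, $\mathrm{IEP}(m,n)$ is in $\Sigma^0_1$, since we can enumerate candidate interpolants and test the two validities. ∎

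### 3.4 Consequences

The size bounds of [11] have no counterpart in agent-knowledge logic. Nor does the finite model property extend to witnesses.

**Corollary 3.7.** Over all AK models:

1. No computable function of the length of an implication bounds the least modal depth, or the least size, of its interpolants when they exist.
2. Some valid implication has neither an interpolant nor a witness consisting of finite models.

*Proof.* (1) Interpolants for $\kappa\to\neg\varphi_T$ are constant formulas. For every $j$, we can compute a finite list containing all constant formulas of modal depth at most $j$, up to equivalence. Since validity is decidable, a computable bound would decide whether an interpolant exists.

(2) Otherwise, we could decide whether $\kappa\to\neg\varphi_T$ has an interpolant by searching in parallel for an interpolant and for a finite witness. ∎

It is also undecidable whether a name can be replaced by a description under a given assumption.

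**Corollary 3.8.** Let $\mathcal C$ be a class of AK models containing all social models. It is undecidable, given $\theta$, whether there is a nominal-free formula $\delta$ such that $\theta\to(a\leftrightarrow\delta)$ is valid over $\mathcal C$.

*Proof.* Take $\theta=\varphi_T\lor(\kappa\land\neg a)$. If $T$ does not tile $\mathbb N^2$, the negation of an interpolant for $\kappa\to\neg\varphi_T$ serves as $\delta$. If it does, take the models of Lemma 3.6, make all propositional variables false, and put $a^V=z$ in $\mathcal N$. The two points $(o,\mathrm{id})$ satisfy $\theta$ and the same nominal-free formulas, but they disagree on $a$. ∎

## 4 Interpolation with at Most One Sort of Nominals

We now show that, over all AK models, neither nominal can be removed from Theorem 3.1.

**Theorem 4.1.** Over all AK models:

1. Every valid implication without nominals has an interpolant.
2. If exactly one of $m$ and $n$ is $0$, then $\mathrm{IEP}(m,n)$ is coNEXPTIME-complete.

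The class of all AK models is unchanged when the two dimensions are exchanged. So we may assume that world nominals are absent. Throughout this section, $\Sigma$ is a finite signature without world nominals.

### 4.1 Row Structures

The *colour* of a point $u$ is $c(u)=\ell(u)\cap(\mathbf{Prop}_A\cup\mathbf{Nom}_A)$. A point is *named* if its colour contains a nominal.

**Definition 4.2.** A *row structure* is a $\Sigma$-structure together with a partition of its points into *rows* such that:

- (R1) $\to_A$ relates only points in the same row, and points in the same row agree on $\mathbf{Prop}_K\cap\Sigma$.
- (R2) Every nominal $a\in\Sigma$ is true at exactly one point of each row, and $u[a]$ is that point in the row of $u$.
- (R3) If $u\to_Kv$, or if some nominal is true at both $u$ and $v$, then $c(u)=c(v)$.

Every AK model is a row structure. The converse holds up to bisimulation. We obtain it by letting agents of the same colour exchange places; a similar closure under permutations is used for standpoint logic in [9].

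**Lemma 4.3.** Every point of a row structure is $\Sigma$-bisimilar to a point of an AK model.

*Proof.* Obtain $W_A$ from the set of points by identifying named points of equal colour. Write $\bar u$ for the image of $u$, and give it the colour of $u$. By (R2) and (R3), the map $u\mapsto\bar u$ is injective on each row, and each nominal of $\Sigma$ belongs to the colour of exactly one element of $W_A$.

Let $W_K$ be the set of all colour-preserving injections $y:\rho\to W_A$, where $\rho$ is a row. Interpret agent symbols according to colours. Let $p_K\in\Sigma$ be true of $y$ if it is true on the domain of $y$. Symbols outside $\Sigma$ are interpreted arbitrarily. Put
$$
\begin{aligned}
xR_yx'&\iff x=y(u)\text{ and }x'=y(v)\text{ for some }u\to_Av,\\
yS_xy'&\iff y(u)=x=y'(v)\text{ for some }u\to_Kv .
\end{aligned}
$$
Relate $u$ to $(y(u),y)$ whenever $u$ is in the domain of $y$. Every point $u$ is related to some pair, and we claim that this relation is a $\Sigma$-bisimulation.

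Related points have the same label. Since $y$ preserves colours, $y(u[a])=a^V$, which gives condition 3. Condition 2 for $\to_A$ follows from (R1) and the injectivity of $y$.

For $\to_K$, let $x=y(u)$. If $yS_xy'$, injectivity gives $u\to_Kv$ for the point $v$ with $y'(v)=x$, and $v$ is related to $(x,y')$. Conversely, let $u\to_Kv$. By (R3), $x$ and $\bar v$ have the same colour. Let $y'$ be the map $w\mapsto\bar w$ on the row of $v$, followed by the exchange of $x$ and $\bar v$. Then $y'\in W_K$ and $y'(v)=x$. So $yS_xy'$, and $v$ is related to $(x,y')$. ∎

### 4.2 Small Witnesses

The next lemma adapts the method of [3], which represents a bisimulation class by the types occurring in it. The new difficulty is that a nominal denotes a different point in each row. We handle this by working with a bounded set of rows at a time, and choosing a new set after each $K$-step.

**Lemma 4.4.** Let $\Sigma=\mathrm{sig}(\varphi)\cup\mathrm{sig}(\psi)$ contain no world nominals, and let $\sigma=\mathrm{sig}(\varphi)\cap\mathrm{sig}(\psi)$. Let $\Phi$ consist of $\Sigma$ and all subformulas of $\varphi$ and $\neg\psi$, and put $s=|\Phi|$. If $\varphi\to\psi$ has a witness, then there are two row structures of size $2^{O(s^2)}$ with $\sigma$-bisimilar points satisfying $\varphi$ and $\neg\psi$, respectively.

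*Proof.* Let $\mathcal M_1,u_1$ and $\mathcal M_2,u_2$ be the witness. We work in the disjoint union of the two $\Sigma$-structures. Let $\sim$ be its largest $\sigma$-bisimulation, and write $\hat u$ for the $\sim$-class of $u$. The *type* of a point consists of the index of its model and the set of formulas of $\Phi$ true at it. There are at most $L=2^{s+1}$ types.

**Bags and links.** A *bag* is a pair $(Y,g)$, where $Y$ is a set of at most $L$ rows and $g$ is a $\sim$-class. For each bag, choose a set $B(Y,g)\subseteq g$ containing exactly one point for each combination of a row in $Y$ and a type that is realized in $g$. Thus $|B(Y,g)|\le L^2$. A named point of $g$ whose row is in $Y$ always belongs to $B(Y,g)$, because no other point in its row has its type.

For every bag $(Y,g)$, every $u\in B(Y,g)$, and every $\Box_*\chi\in\Phi$ false at $u$, choose $v$ with $u\to_*v$ and $v\not\models\chi$. Draw a *$*$-link* from $(Y,g)$ to $(Y',\hat v)$, where $Y'$ is chosen as follows.

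- If $*=A$, let $Y'=Y$.
- If $*=K$, pick one point of $\hat v$ for each type occurring in $\hat v$, and let $Y'$ be the set of their rows.

Each bag has at most $sL^2$ outgoing links.

Call a set of bags *closed* if, with $(Y,g)$, it contains $(Y,\hat v)$ for every named point $v$ whose row is in $Y$. Closing a set multiplies its size by at most $1+sL$. Let $Y_0$ consist of the rows of $u_1$ and $u_2$, and let $X_0$ be the closure of $\{(Y_0,\hat u_1)\}$. Obtain $X_{j+1}$ by adding to $X_j$ the targets of all links from its members and then closing. With $d=\max(\mathrm{md}(\varphi),\mathrm{md}(\psi))\le s$, we have
$$
|X_d|\le\bigl((1+sL^2)(1+sL)\bigr)^{d+1}=2^{O(s^2)} .
$$

**The structures.** Let $Q$ have as points the pairs $(Y,u)$ with $(Y,\hat u)\in X_d$ and $u\in B(Y,\hat u)$. There are $2^{O(s^2)}$ of them. Two points $(Y,u)$ and $(Y',v)$ are in the same row if $Y=Y'$ and $u,v$ are in the same row. Put $\ell(Y,u)=\ell(u)$ and $(Y,u)[a]=(Y,u[a])$. The latter is a point of $Q$ because $X_d$ is closed. Finally, let $(Y,u)\to_*(Y',v)$ hold if

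- there is a $*$-link from $(Y,\hat u)$ to $(Y',\hat v)$,
- $u$ has a $\to_*$-successor of the same type as $v$, and
- in the case $*=A$, the points $u$ and $v$ are in the same row.

A type determines the model, so $Q$ is the disjoint union of two structures $Q_1$ and $Q_2$ coming from $\mathcal M_1$ and $\mathcal M_2$. Each satisfies (R1) and (R2) by construction. Each satisfies (R3) because a type also determines the colour.

We shall use the following property.

> (†) Let there be a $*$-link from $(Y,g)\in X_d$ to $(Y',g')\in X_d$, and let $u\in B(Y,g)$. Then $u$ has a $\to_*$-successor in $g'$. For every such successor $v$, there is $v'\in B(Y',g')$ of the same type as $v$ with $(Y,u)\to_*(Y',v')$.

Indeed, the point of $g$ that gave rise to the link has a successor in $g'$, so all points of $g$ have one. If $*=A$, then $v$ lies in the row of $u$, which belongs to $Y'=Y$. We take the representative $v'$ with that row and the type of $v$. If $*=K$, the choice of $Y'$ ensures that every type occurring in $g'$ occurs in $B(Y',g')$.

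**Bisimilarity.** Relate points $(Y,u)$ of $Q_1$ and $(Y,u')$ of $Q_2$ when $u\sim u'$. Conditions 1 and 3 of Definition 2.5 are inherited from $\sim$. Suppose $(Y,u)\to_*(Y',v)$. Then there is a $*$-link from $(Y,\hat u)$ to $(Y',\hat v)$. By (†) applied to $u'$, we have $(Y,u')\to_*(Y',v')$ for some $v'\sim v$. The converse is symmetric, so the relation is a $\sigma$-bisimulation.

**Truth.** We claim that, for every point $(Y,u)$ of $Q$ with $(Y,\hat u)\in X_j$ and every $\chi\in\Phi$ with $j+\mathrm{md}(\chi)\le d$,
$$
(Y,u)\models\chi\iff u\models\chi .
$$
We use induction on $\chi$. The atomic and Boolean cases are immediate, and the case of $@_a$ holds because $X_j$ is closed.

Let $\chi=\Box_*\chi'$, so that $j<d$. Every $\to_*$-successor $(Y',v)$ of $(Y,u)$ has $(Y',\hat v)\in X_{j+1}$, so the induction hypothesis applies to it and $\chi'$. If $u\models\Box_*\chi'$, then every such $v$ satisfies $\chi'$, since it has the type of a successor of $u$. Hence $(Y,u)\models\Box_*\chi'$. If $u\not\models\Box_*\chi'$, apply (†) to the link and the successor chosen for $u$ and $\Box_*\chi'$. This gives a successor $(Y',v')$ of $(Y,u)$ with $v'\not\models\chi'$. Hence $(Y,u)\not\models\Box_*\chi'$.

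Since $u_1\sim u_2$, the set $B(Y_0,\hat u_1)$ contains points $v_1$ and $v_2$ with the types of $u_1$ and $u_2$. The points $(Y_0,v_1)$ of $Q_1$ and $(Y_0,v_2)$ of $Q_2$ are as required. ∎

### 4.3 Complexity

The matching lower bound is essentially that of Artale et al. [3], who use a nominal to make all leaves of a tree bisimilar. We include the argument to show that one nominal and one modality suffice.

**Lemma 4.5.** $\mathrm{IEP}(1,0)$ is coNEXPTIME-hard.

*Proof.* Take an instance $T,t_0,\dots,t_{l-1}$ of the torus problem, and put $h=2l$. Write $\Box$ and $\Diamond$ for $\Box_A$ and $\Diamond_A$. All variables below belong to $\mathbf{Prop}_A$. We use two lists $\vec x$ and $\vec q$ of $h$ variables, each encoding a position, and a variable $p_t$ for each tile. For $e\in\{(0,0),e_1,e_2\}$, let
$$
\delta_{e,t}=\Diamond\bigl((\vec q=\vec x+e)\land p_t\bigr),
$$
where the equation is written as a Boolean formula of polynomial size. Write $\delta_t$ for $\delta_{(0,0),t}$. Let $\theta_2$ be the conjunction of
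$$
\bigwedge_{i=1}^h\Box^{i-1}(\Diamond x_i\land\Diamond\neg x_i),\qquad
\bigwedge_{1\le i\le j\le h}\Box^j\bigl((x_i\to\Box x_i)\land(\neg x_i\to\Box\neg x_i)\bigr)
$$
and
$$
\Box^h\Bigl(\bigl(\bigvee_t\delta_t\bigr)\land\bigwedge_{i=1,2}\ \bigwedge_{(t,t')\notin C_i}\neg(\delta_t\land\delta_{e_i,t'})\land\bigwedge_{j<l}\bigl((\vec x=(j,0))\to\delta_{t_j}\bigr)\Bigr).
$$
Let $\theta_1$ be the conjunction of $\Box^ha$ and a tautology in $\vec q$ and the $p_t$. We show that $\theta_1\to\neg\theta_2$ has a witness if and only if the required tiling exists. The lemma then follows from Lemma 2.6.

Suppose there is a witness. Call a point a *leaf* if it is reached by $h$ steps of $\to_A$ from the point satisfying $\theta_2$. Every position is the $\vec x$-value of some leaf, and each leaf passes its $\vec x$-value to its successors. Because of $\Box^ha$, all leaves are bisimilar to one point of the other model. Hence the set $\Lambda$ of pairs $(d,t)$ such that some successor satisfies $(\vec q=d)\land p_t$ is the same for all leaves. By the last conjunct of $\theta_2$, we can choose $\tau(d)$ with $(d,\tau(d))\in\Lambda$ and $\tau(j,0)=t_j$, and any such choice is a tiling.

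Conversely, let $\tau$ be a tiling as required. We use models with one world and empty relations $S_x$. For $\theta_1$, take a directed path of length $h$ ending in $a^V$. For $\theta_2$, take the full binary tree of depth $h$, with $\vec x$ recording the branch. In both models, give each point of depth $h$ one new successor for each position $d$. This successor copies $\vec x$, satisfies $\vec q=d$, and satisfies $p_t$ exactly for $t=\tau(d)$. The shared variables are false elsewhere.

The roots satisfy $\theta_1$ and $\theta_2$. Relating points of equal depth at most $h$, and new successors with equal $d$, gives the required bisimulation. ∎

*Proof of Theorem 4.1.* (1) We use the familiar amalgamation along a bisimulation [1]. Suppose that a nominal-free implication $\varphi\to\psi$ has no interpolant. By Lemma 2.6, it has a witness with a bisimulation $Z$.

Take the pairs in $Z$ as points, and define $\to_A$ and $\to_K$ componentwise. Put two pairs in the same row if their first components share a row and their second components share a row. Read the variables of $\varphi$ from the first component and those of $\psi$ from the second; the two readings agree on shared variables. This is a row structure. Its two projections are bisimulations for $\mathrm{sig}(\varphi)$ and $\mathrm{sig}(\psi)$, respectively, so one of its points satisfies $\varphi\land\neg\psi$. By Lemma 4.3, $\varphi\to\psi$ is not valid.

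(2) By symmetry, let $n=0$. Hardness is Lemma 4.5. By Lemmas 2.6, 4.3 and 4.4, an implication has no interpolant if and only if there are row structures as in the conclusion of Lemma 4.4. We can guess these structures and the bisimulation, and verify all conditions in time polynomial in their size and in the input. So the complement of $\mathrm{IEP}(m,0)$ is in NEXPTIME. ∎

## 5 Future Work and Perspective

### 5.1 One Sort of Nominals over Social Models

Theorem 3.1 covers social models, but we have proved Theorem 4.1 only for the class of all models. The links in Lemma 4.4 are directed, and the construction preserves neither symmetry nor transitivity. We do not know whether interpolant existence with one sort of nominals is decidable over social models.

### 5.2 Stronger Languages for Interpolants

Nishimura [16, Section 6.1] suggests adding an operator $\mathsf A_A$ that quantifies over all agents in the current world. Allowing it in interpolants does not affect the equivalence in Theorem 3.1. Indeed, the map $f$ of Lemma 3.6 sends every row onto $G$, so the two distinguished points also agree on constant formulas containing $\mathsf A_A$.

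Another possibility is to let interpolants use all nominals of one sort, while still eliminating the unshared nominals of the other. Our reduction needs both $a$ and $k$ to be eliminated, and Lemma 4.3 needs one sort to be absent, so neither argument settles this case.
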